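# Modules Cannot Replace Memory: Limits of Local Robustness in Adversarial Decoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial decoupled learning cuts a network into modules that fit a device, makes each module robust, and deduces that the whole network is robust. We ask whether a chain of locally robust modules can certify whatever a jointly robust network can solve. We give three unconditional negative answers. If the perturbation tolerances come from a strongly convex auxiliary loss, as in FADE, the chain certifies nothing beyond its first module with a linear head. With arbitrary Euclidean tolerances, it can lose a factor Θ(√d) in ℓ∞ radius, however many modules it has. Our main result concerns boxes at the cuts. For every polynomial module size and every constant α, there is a task on which a narrow polynomial-size network is perfectly robust at radius αε, while certifying accuracy noticeably above one half at radius ε takes exp(d^Ω(1)) modules. The modules may have any depth and real weights, and each is verified exactly. The proof rests on a new hierarchy theorem for monotone circuits with large gates.

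## 1. Introduction

Adversarial training benefits from large models, and edge devices have little memory. FADE (Tang et al., 2022) resolves this conflict by splitting the model into small modules, each trained against its own adversary. Its robustness theorem shows that local robustness implies joint robustness when the perturbation tolerances are large enough. FedProphet (Tang et al., 2025) builds on the same implication.

These results establish soundness, but they do not say which tasks can meet the hypotheses. For clean accuracy the question does not arise, since cutting a network does not change its function. Under local robustness, however, every cut admits a fresh adversary. One might hope to compensate by retraining, by adding modules, or by accepting a somewhat smaller radius. We therefore ask:

*If a task has a small robust network, does it also have a short chain of locally robust modules, each fitting a given memory budget?*

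Known limits on certification concern a fixed network or restricted layers. A module is much more powerful, because it can run any algorithm that fits its budget. Our contributions are as follows.

1. We show that the FADE tolerance condition makes every module after the first redundant for certification (Theorem 1).
2. We show that arbitrary Euclidean tolerances can cost a factor √d in ℓ∞ radius, with a matching construction on the same data (Theorem 2).
3. We show that box tolerances can require exponentially many modules, for every polynomial budget and after any constant-factor reduction of the radius (Theorem 3). The underlying circuit lower bound allows all monotone gates of a prescribed polynomial complexity (Theorem 4).

## 2. Preliminary

**Modules.** A *module* is a feed-forward network of any depth, built from affine maps, ReLUs and maxima, with real weights. Its *size* is its number of units and connections. A *chain* is a composition $F=f_M\circ\cdots\circ f_1$ on $\mathbb R^d$, with features $z_0=x$ and $z_m=f_m(z_{m-1})$. Except in Theorem 1, the labels are $\pm1$, and $F$ predicts $y$ at $x$ if $yF(x)>0$.

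**Certificates.** A *certificate* for $(x,y)$ at radius $\epsilon$ is a sequence of sets $B_0,\dots,B_{M-1}$ such that

- $B_0=x+[-\epsilon,\epsilon]^d$;
- $f_m(B_{m-1})\subseteq B_m$ for $1\le m<M$;
- $f_M$ predicts $y$ throughout $B_{M-1}$.

A certificate implies *joint robustness*, meaning that $F$ predicts $y$ throughout $B_0$. We charge nothing for finding or checking it.

In a *Euclidean certificate*, each $B_m$ with $m\ge1$ is the closed $\ell_2$ ball of radius $\epsilon_m>0$ around $z_m$. The tolerances $\epsilon_m$ are shared by all examples. This is the Euclidean case of Tang et al. (2025, Proposition 1).

In a *box certificate*, each $B_m$ is any product of closed intervals and may depend on the example. This includes the $\ell_\infty$ balls used in the FADE experiments.

**The FADE condition.** Let the auxiliary loss $\tilde l_m(\cdot,y)$ be differentiable and $\mu_m$-strongly convex, and put $g_m=\|\nabla\tilde l_m(z_m,y)\|_2$. Suppose that admissible perturbations of the input of module $m$ raise this loss by at most $c_m$. Tang et al. (2022, Theorem 3.2) obtain the required containment from

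$$\epsilon_m\ \ge\ \frac{g_m}{\mu_m}+\sqrt{\frac{2c_m}{\mu_m}+\frac{g_m^2}{\mu_m^2}}.\tag{1}$$

## 3. Limits of Local Robustness

Section 3.1 treats condition (1). Section 3.2 drops the auxiliary loss and keeps Euclidean balls. Section 3.3 turns to boxes, and Section 3.4 gives the circuit theorem behind that case.

### 3.1 Strongly Convex Auxiliary Losses

The first result holds for any number of classes and any set of admissible input perturbations.

**Theorem 1.** *Consider a finite set of examples. Suppose that each $(x,y)$ satisfies (1) for $m=1$, where $c_1$ and $\epsilon_1$ may depend on the example. Suppose also that the later modules predict $y$ throughout the Euclidean ball of radius $\epsilon_1$ around $z_1$. Then $f_1$ followed by one affine classifier is jointly robust on all these examples.*

The proof, in Appendix A.2, shows that (1) forces each class into a single ball around the minimizer of its auxiliary loss. To gain anything from later modules, one must choose the tolerances differently.

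### 3.2 Euclidean Cuts

**Theorem 2.** *Fix $\kappa\ge1$ and $\beta\in(0,1/2)$, and let $R=1/6$. For all large $d$ there is a balanced data set of $d^{O(1)}$ examples with the following properties.*

1. *Some chain of $d^{O(1)}$ modules of size $O(d)$ has box certificates at radius $R$, and Euclidean certificates at radius $R/\sqrt d$, for all examples.*
2. *Any chain whose first module has size at most $d^\kappa$ has Euclidean certificates at radius $120R/(\beta\sqrt d)$ for at most a $1/2+\beta$ fraction of the examples. The number and size of the later modules are unrestricted.*

The proof is in Appendix A.3. On this task, boxes remove the obstruction, and a long chain does compensate for small modules. We next show that this is not true of all tasks.

### 3.3 Box Cuts

**Theorem 3.** *Fix integers $\kappa\ge2$ and $\alpha\ge1$, and let $\epsilon=1/2$. There is $\gamma>0$ such that, for all large $d$, some balanced, finitely supported distribution on $\mathbb R^d\times\{\pm1\}$ has the following properties.*

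1. *A ReLU network with $d^{O(1)}$ layers, each of size $O(d)$, is jointly robust at radius $\alpha\epsilon$ on every example.*
2. *Every chain $F$ of at most $2^{d^\gamma}$ modules, each of size at most $d^\kappa$, satisfies*

$$\Pr[(x,y)\text{ has a box certificate at radius }\epsilon\mid y=-1]+\Pr[F(x)>0\mid y=+1]\le1+d^{-\gamma}.$$

*In particular, its certified accuracy is at most $(1+d^{-\gamma})/2$.*

The proof is in Appendix C.

**Remark.** The network in part 1 belongs to the class in part 2, with one module per layer. So the class contains a perfectly robust classifier, and the obstruction lies in requiring robustness module by module. The second probability in part 2 is a clean accuracy: certifying almost all of one class forces misclassification of almost all of the other.

**Remark.** With a larger polynomial budget, the network in part 1 fits in one module and certifies every example. A polynomial increase in memory thus achieves what $2^{d^\gamma}$ modules cannot.

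### 3.4 Monotone Circuits with Large Gates

Enlarging the input box of a module can only enlarge the range of each output. Box propagation is therefore a monotone computation, although the module itself need not be monotone.

A *formula* is built from real variables, real constants, $+$, $\times$, comparisons and Boolean connectives. Each variable or constant counts as one symbol. An *$L$-gate* is a coordinatewise nondecreasing function $\Gamma:\mathbb R^j\to\mathbb R$, with $j\le L$, such that the relation $\Gamma(\xi)>\theta$ has an existential formula with at most $L$ symbols.

An *$L$-circuit* on subsets $Z$ of a finite set $U$ is an acyclic circuit of $L$-gates. Each of its inputs is a nondecreasing function of one indicator $\mathbf 1[u\in Z]$.

**Theorem 4.** *Fix integers $a,s\ge1$. There is $\gamma_0>0$ such that the following holds for all large $n$. Let $N=n^{a+7}$ and $U=[n]\times[N]$. Let $Y\subseteq U$ contain each element independently with probability $n^{-2}$. There are a random $n$-element set $X\subseteq U$ and a monotone function $\psi:2^U\to\{0,1\}$ such that:*

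1. *$\psi$ has Boolean circuits of size $n^{O(1)}$, $\psi(X)=1$ always, and $\Pr[\psi(Y)=1]\le2^{-n^{\gamma_0}}$.*
2. *Every $n^s$-circuit $G$ with at most $2^{n^{\gamma_0}}$ gates satisfies*

$$\Pr[G(X)\ge0]\le\Pr[G(Y)\ge0]+n^{-a}.$$

A monotone Boolean function with a general circuit of size $t$ extends, by thresholding its inputs, to an $O(t)$-gate. Theorem 4 therefore gives a hierarchy. For each $\kappa$, some monotone function of $v$ variables in P/poly needs $2^{v^{\Omega(1)}}$ gates, even when every monotone function of general circuit size $v^\kappa$ is available as a gate.

In the proof (Appendix B), $X$ is a random low-degree curve passed through random tables that are too large for any one gate. Linear algebra detects the curve when the tables are known. We show that monotonicity prevents the gates from pooling their partial knowledge of the tables.

## 4. Related Works

**Decoupled Learning.** Decoupled greedy learning is due to Belilovsky et al. (2020). Tang et al. (2022) introduced its adversarial version and condition (1). Tang et al. (2025) observed that a linear head does not give strong convexity and added a regularizer. Theorem 1 also applies to their regularized loss when the tolerances are set by (1).

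**Limits of Certification.** Mirman et al. (2022) prove impossibility results for interval arithmetic. Wang et al. (2022) prove that interval-certifiable approximations are hard to construct. Zhang et al. (2022) give radius and depth bounds for particular $\ell_\infty$-Lipschitz architectures. Mao et al. (2026) exhibit networks on which even relaxations spanning many layers are inexact. Theorem 3 is an unconditional size bound over all chains for a task, with deep and exactly analyzed modules.

The factor $\sqrt d$ in Theorem 2 has the same source as lower bounds for sketching $\ell_\infty$ (Saks and Sun, 2002; Bar-Yossef et al., 2004) and for randomized smoothing (Yang et al., 2020). Our proof uses kernel mean embeddings (Gretton et al., 2012).

**Monotone Complexity.** The closest precedent for our reduction is Ikenmeyer et al. (2019), who derive lower bounds for hazard-free circuits from monotone ones. We use the approximation method of Razborov (1985), together with the ideas of robust sunflowers and spread families (Rossman, 2014; Alweiss et al., 2021; Cavalar et al., 2022). Our function $\psi$ is a linear-algebraic span test, as in the separations of Babai et al. (1999). The moment argument for random tables follows the idea of Impagliazzo and Kabanets (2010).

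Earlier lower bounds for stronger gates cover real gates of small fan-in (Pudlák, 1997; Haken and Cook, 1999) and restricted local oracles (Krajíček and Oliveira, 2018). To our knowledge, the new ingredients are the approximation of an arbitrary succinct gate (Lemma B.5) and the amplification of the radius gap (Appendix C).

## 5. Conclusions

Local robustness is a sound route to joint robustness, but it can restrict the solvable tasks severely. Depending on the certificate, it can waste all later modules, lose a factor $\sqrt d$ in radius, or require exponentially many modules.

These are worst-case results about certificates, on tasks obtained by the probabilistic method. They do not bound the empirical robustness of trained models. We leave open whether $\alpha$ in Theorem 3 can grow polynomially with $d$, and whether an analogous theorem holds when both the input perturbations and the cuts are Euclidean.

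## References

- Alweiss, Lovett, Wu, Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- Babai, Gál, Wigderson. Superpolynomial lower bounds for monotone span programs. *Combinatorica*, 1999.
- Bar-Yossef, Jayram, Kumar, Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Belilovsky, Eickenberg, Oyallon. Decoupled greedy learning of CNNs. *ICML*, 2020.
- Cavalar, Kumar, Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, 2022.
- Goldberg, Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Gretton, Borgwardt, Rasch, Schölkopf, Smola. A kernel two-sample test. *JMLR*, 2012.
- Haken, Cook. An exponential lower bound for the size of monotone real circuits. *JCSS*, 1999.
- Ikenmeyer, Komarath, Lenzen, Lysikov, Mokhov, Sreenivasaiah. On the complexity of hazard-free circuits. *JACM*, 2019.
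- Impagliazzo, Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.
- Krajíček, Oliveira. On monotone circuits with local oracles and clique lower bounds. *Chicago J. Theor. Comput. Sci.*, 2018.
- Mao, Zhang, Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*, 2026.
- Mirman, Baader, Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235; journal version in *TMLR*, 2022.
- Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Logic*, 1997.
- Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR*, 1985.
- Rossman. The monotone complexity of k-clique on random graphs. *SICOMP*, 2014.
- Saks, Sun. Space lower bounds for distance approximation in the data stream model. *STOC*, 2002.
- Tang et al. FADE: Enabling federated adversarial training on heterogeneous resource-constrained edge devices. arXiv:2209.03839, 2022.
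- Tang et al. FedProphet: Memory-efficient federated adversarial training via robust and consistent cascade learning. *MLSys*, 2025.
- Wang, Albarghouthi, Prakriya, Jha. Interval universal approximation for neural networks. *POPL*, 2022.
- Yang, Duan, Hu, Salman, Razenshteyn, Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
- Zhang, Jiang, He, Wang. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. *NeurIPS*, 2022.

## A. Proofs of Theorems 1 and 2

### A.1 Preliminary

We use the following consequence of the bound of Goldberg and Jerrum (1995) for first-order formulas over the reals.

**Fact A.1.** *There is an absolute constant $C_0$ such that, for $L\ge2$, the subsets of $\mathbb R^j$ defined by existential formulas with at most $L$ symbols form a class of VC dimension at most $L^{C_0}$. The same holds for universal formulas.*

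Their result gives a polynomial bound for each formula, with its real constants as parameters. Taking the union over the $2^{O(L\log L)}$ formula shapes preserves a polynomial bound, by Sauer's lemma.

### A.2 Proof of Theorem 1

Drop the subscript 1 from $\tilde l,\mu,c,g$. Let $o_y$ minimize $\tilde l(\cdot,y)$. Strong convexity gives

$$\|z_1-o_y\|_2\le g/\mu,\qquad \tilde l(z_1,y)-\tilde l(o_y,y)\le g^2/(2\mu).$$

Every perturbed feature $z'=f_1(x+\delta)$ therefore satisfies

$$\tfrac\mu2\|z'-o_y\|_2^2\le\tilde l(z',y)-\tilde l(o_y,y)\le c+g^2/(2\mu).$$

So $z'$ lies in the closed ball $B(o_y,\rho)$ with $\rho=\sqrt{2c/\mu+g^2/\mu^2}$. By (1), $B(o_y,\rho)\subseteq B(z_1,\epsilon_1)$. Hence the later modules predict $y$ throughout $B(o_y,\rho)$.

For each label that occurs, let $\rho_y$ be the largest such $\rho$. The balls $B(o_y,\rho_y)$ receive different predictions, so they are disjoint. Consider the affine scores

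$$2\langle o_y,z\rangle-\|o_y\|_2^2+\rho_y^2=\|z\|_2^2+\rho_y^2-\|z-o_y\|_2^2.$$

On $B(o_y,\rho_y)$, the score of $y$ is at least $\|z\|_2^2$, and every other score is less than $\|z\|_2^2$. ∎

### A.3 Proof of Theorem 2

Put $\epsilon=20/(\beta\sqrt d)$, which is at most $1/10$ for large $d$.

**A random pair.** Draw $u$ uniformly from $[0,1]^d$. Obtain $u'$ by adding $1/2$ modulo 1 to one uniformly chosen coordinate. Let $x=u+\delta$ and $x'=u'+\delta'$, where all coordinates of $\delta,\delta'$ are independent with density

$$p(t)=(2/\epsilon)\cos^2(\pi t/\epsilon),\qquad |t|\le\epsilon/2.$$

Given a module $f$ and a tolerance $\epsilon_1$, call $x$ *stable* if $f$ maps $x+[-\epsilon,\epsilon]^d$ into $B(f(x),\epsilon_1)$. Let $E$ be the event that $x$ and $x'$ are stable and $\|f(x)-f(x')\|_2>2\epsilon_1$. If $x$ and $x'$ are certified with opposite labels, then $E$ holds for $f=f_1$.

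**The event $E$ is unlikely.** Rescale so that $\epsilon_1=1$. Let $\Phi$ be a Hilbert-space feature map with $\langle\Phi(z),\Phi(z')\rangle=e^{-\|z-z'\|_2^2}$. Define $h(u)=\mathbb E_\delta\Phi(f(u+\delta))$. Differentiating the density gives

$$\partial_jh(u)=-\mathbb E\big[\Phi(f(u+\delta))\,(p'/p)(\delta_j)\big].$$

The variables $(p'/p)(\delta_j)$ are orthogonal and have second moment $4\pi^2/\epsilon^2$. Bessel's inequality yields $\sum_j\|\partial_jh(u)\|^2\le4\pi^2/\epsilon^2$. Integrating along the changed coordinate and applying Cauchy–Schwarz,

$$\mathbb E\|h(u)-h(u')\|^2\le\frac1d\sum_j\int_{[0,1]^d}\|\partial_jh\|^2\le\frac{4\pi^2}{\epsilon^2d}.$$

Now fix $u,u',x$, and suppose that $P=\Pr[E\mid u,u',x]>0$. Choose a possible value $x'_0$ of $x'$ for which $E$ holds. Every $f(u+\delta)$ is within distance 1 of $f(x)$. Every $f(u'+\delta')$ is within distance 1 of $f(x'_0)$, and hence farther than 1 from $f(x)$. With probability at least $P$, it is farther than 2. Thus

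$$\|h(u)-h(u')\|\ge\langle\Phi(f(x)),h(u)-h(u')\rangle\ge(e^{-1}-e^{-4})P\ge P/3.$$

Averaging gives $\Pr[E]\le6\pi/(\epsilon\sqrt d)<\beta$.

**The data set.** For modules of size at most $d^\kappa$, the event $E$ has a universal formula of length $d^{O(1)}$, quantifying over perturbations and unit values. Draw $d^{O(1)}$ independent pairs. By Fact A.1 and uniform convergence, with probability at least $3/4$ every such event has empirical frequency at most $2\beta$. Label each $x$ by $-1$ and each $x'$ by $+1$. This proves part 2.

Two independent uniform points of the cube are within $\ell_\infty$ distance $1/2$ with probability $(3/4)^d$. So we may also assume that all examples are at pairwise $\ell_\infty$ distance at least $1/2-\epsilon\ge2/5$.

**The matching chain.** Begin with the identity module, and put $o=(10,\dots,10)$. For each positive example $x'$, append the module

$$z\mapsto o+\operatorname{clip}(z-o,-20t,20t),\qquad t=\operatorname{clip}(30\|z-x'\|_\infty-5,0,1).$$

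It has size $O(d)$ and sends the radius-$R$ cube around $x'$ to $o$. It is the identity on the radius-$R$ cubes around $o$ and around all other examples. The last module outputs its first coordinate minus 5.

Radius-$R$ cubes around the features form box certificates at radius $R$. Radius-$R$ Euclidean balls form Euclidean certificates at radius $R/\sqrt d$. ∎

## B. Proof of Theorem 4

### B.1 Preliminary

Throughout, $a$ and $s$ are fixed and $n$ is large. A random set $X\subseteq U$ is *$(\sigma,K)$-spread* if $\Pr[T\subseteq X]\le\sigma^{|T|}$ whenever $|T|\le K$.

A monotone function $g:2^U\to\mathbb R$ has *width $w$ on $X$* if every value of $X$ contains a set of size at most $w$ with the same $g$-value. It has *width $w$* if this holds for all subsets of $U$.

**Lemma B.1.** *Let $X$ be $(\sigma,w)$-spread, and let $g$ be monotone of width $w\le n$ on $X$. If $\Pr[g(X)\ge\theta]\ge n^5\sigma$, then $\Pr[g(Y)\ge\theta]\ge1-2^{-n}$. The same holds with $>\theta$ in both events.*

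*Proof.* Condition on the event, and choose a witness $W\subseteq X$ with $|W|\le w$ and $g(W)=g(X)$. Then $W$ is $(n^{-5},w)$-spread.

Let $Y'$ contain each element independently with probability $p=n^{-3}$. Put $V=\mathbb E_W[p^{-|W|}\mathbf 1[W\subseteq Y']]$, so that $\mathbb EV=1$. With $W'$ an independent copy of $W$,

$$\mathbb EV^2=\mathbb E\,p^{-|W\cap W'|}\le\mathbb E\sum_{T\subseteq W}(n^{-5}/p)^{|T|}\le(1+n^{-2})^n\le2.$$

So $Y'$ contains a witness with probability at least $1/2$. The union of $n$ independent copies of $Y'$ can be coupled to lie inside $Y$. ∎

**Lemma B.2.** *Let $X$ be $(\sigma,K)$-spread, and let $\Pr[E]\ge n^{-r}$ with $r\le K$. There is a set $T$ with $|T|\le r$ such that the event $E'=E\cap\{T\subseteq X\}$ has probability at least $n^{-r}(n\sigma)^{|T|}$, and $X\setminus T$ conditioned on $E'$ is $(n\sigma,K-r)$-spread.*

*Proof.* Choose $T$ to maximize $\Pr[E,\,T\subseteq X](n\sigma)^{-|T|}$ over $|T|\le K$. The maximum is at least $n^{-r}$, by considering the empty set. It is at most $n^{-|T|}$, by spreadness. Hence $|T|\le r$. Comparing $T$ with $T\cup J$, for $J$ disjoint from $T$ and $|J|\le K-r$, gives the conditional spreadness. ∎

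For monotone $g$, define a quantile and an approximator:

$$Q_\delta g(T)=\min\{\theta:\Pr[g(T\cup Y)\le\theta]>\delta\},\qquad g^{r,\delta}(Z)=\max_{T\subseteq Z,\ |T|\le r}Q_\delta g(T).$$

The function $g^{r,\delta}$ is monotone of width $r$. We write $g^{[r]}$ when $\delta=2^{-n}$. Since $\Pr[g(T\cup Y)<Q_\delta g(T)]\le\delta$, a union bound over $T$ gives

$$\Pr[g^{r,\delta}(Y)>g(Y)]\le(|U|+1)^r\delta.\tag{2}$$

**Lemma B.3.** *Let $X$ be $(\sigma,r+w)$-spread with $\sigma\le n^{-6}$, and let $g$ be monotone of width $w\le n$ on $X$. Then $\Pr[g(X)>g^{[r]}(X)]<n^{-r}$.*

*Proof.* Otherwise, apply Lemma B.2 to this event. Conditioned on $E'$, the set $X\setminus T$ is $(n^{-5},w)$-spread. The function $Z\mapsto g(T\cup Z)$ has width $w$ on this set and always exceeds $Q_{2^{-n}}g(T)$ there. Lemma B.1 gives $\Pr[g(T\cup Y)\le Q_{2^{-n}}g(T)]\le2^{-n}$. This contradicts the definition of the quantile. ∎

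### B.2 The Hidden Curve

Put $b=s+1$. A *test* is a monotone Boolean function of the form

$$A(Z)=\mathbf 1[\Gamma(H_1(Z),\dots,H_j(Z))>\theta],\qquad H_i(Z)=\max_{J\subseteq Z,\ |J|\le b}\lambda_{i,J},$$

where $\Gamma$ is an $n^s$-gate and $\theta,\lambda_{i,J}$ are real.

Each test has an existential formula of length $n^{O(1)}$ in the indicator vector of $Z$. By Fact A.1 and Sauer's lemma, there are at most $2^{q-2}$ tests, where $q=n^C$ for an integer $C$ depending only on $a$ and $s$.

Choose a constant integer $D$ with $n^D\ge2nNq$, and set

$$\gamma_0=\frac1{2D},\qquad k=\lceil n^{\gamma_0}\rceil,\qquad r=(a+8)k,\qquad K=r+k.$$

Then $K^D=O(\sqrt n)$ and $(|U|+1)^K=2^{o(n)}$.

**Lemma B.4.** *There are $X$ and $\psi$ satisfying part 1 of Theorem 4 such that $X$ is $(2/N,K)$-spread and, for every test $A$,*

$$\Pr[A(X)>A^{[r]}(X)]\le6n^{-r}.\tag{3}$$

*Proof.* Let $\mathbb F$ be a prime field with $2n\le|\mathbb F|\le4n$, and put $\Lambda=|\mathbb F|^D$. Choose independent uniform tables $\pi_1,\dots,\pi_n:\mathbb F^D\to[N]$ and targets $\tau_1,\dots,\tau_K\in\mathbb F^D$. We will fix these at the end.

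Let $\phi:\mathbb F\to\mathbb F^D$ be a uniform polynomial curve of degree less than $2K$, subject to $\phi(n+i)=\tau_i$ for $i\le K$. Any $K$ of the values $\phi(1),\dots,\phi(n)$ are independent and uniform. Define

$$X=\{(t,\pi_t(\phi(t))):t\in[n]\},\qquad \Pi(Z)=\{v\in\mathbb F^D:(t,\pi_t(v))\in Z\text{ for some }t\}.$$

Put $\ell=\lfloor n/(2K)\rfloor$. Let $\psi(Z)=1$ exactly when every polynomial of total degree at most $\ell$ that vanishes on $\Pi(Z)$ also vanishes at all the targets. This function is monotone, and Gaussian elimination computes it with $n^{O(1)}$ Boolean gates.

*Acceptance.* Suppose such a polynomial vanishes on $\Pi(X)$. Its composition with $\phi$ has degree less than $n$ and has $n$ roots, so it is zero. Hence $\psi(X)=1$.

*Rejection.* By Chernoff's bound, $|Y|\le2N/n$ except with probability $e^{-\Omega(n)}$. Given such a $Y$, the random tables put each point into $\Pi(Y)$ independently, with probability at most $2/n$. So $|\Pi(Y)|\le4\Lambda/n$ except with probability $e^{-\Omega(n)}$.

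The space of polynomials has dimension $\binom{\ell+D}{D}=\Omega(\Lambda/\sqrt n)$, which exceeds $4\Lambda/n$. Some nonzero polynomial therefore vanishes on $\Pi(Y)$. By the Schwartz–Zippel lemma, it vanishes at all the independent targets with probability at most $(\ell/|\mathbb F|)^K\le2^{-K}$. By Markov's inequality, with probability at least $3/4$ the tables and targets satisfy $\Pr_Y[\psi(Y)=1]\le2^{3-K}\le2^{-k}$.

*Spreadness.* Since $\Lambda/N\ge n$, with probability $1-o(1)$ every fibre of every table has size at most $2\Lambda/N$. The $K$-wise independence of the curve then makes $X$ $(2/N,K)$-spread.

*Tests.* Identify a word $x\in[N]^n$ with the set $\{(t,x_t):t\in[n]\}$. Fix the targets and a test $A$. Let $\mathcal E$ be the set of words with $A(x)>A^{[r]}(x)$. This set does not depend on the tables. Lemma B.3, applied to a uniform word with $w=n$, shows that $\mathcal E$ has density less than $n^{-r}$.

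Put $P(\pi)=\Pr_\phi[X\in\mathcal E]$. Then $\mathbb E_\pi P(\pi)^q$ is the probability that $q$ independent curves all produce words in $\mathcal E$. Reveal these curves one at a time, along with the table entries they use.

For the next curve, let $J$ be the set of positions at which it uses an already revealed entry. A given set of $j\le K$ positions lies in $J$ with probability at most $(q/\Lambda)^j$. Given the curve, the symbols outside $J$ are independent and uniform. So its word lies in $\mathcal E$ with probability at most $N^{|J|}n^{-r}$. Conditioned on the past, the next word therefore lies in $\mathcal E$ with probability at most

$$n^{-r}\sum_{j<K}(nqN/\Lambda)^j+(nq/\Lambda)^K\le3n^{-r}.$$

Thus $\mathbb EP^q\le(3n^{-r})^q$, and $\Pr[P>6n^{-r}]\le2^{-q}$. By a union bound, (3) holds for all tests with probability at least $3/4$.

The three failure probabilities sum to less than 1. Fix tables and targets with all the required properties. ∎

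### B.3 Approximating One Gate

Functions of width $k$ are too numerous for the union bound above. The next lemma overcomes this by conditioning on a few elements of $X$. After this conditioning, the inputs of the gate can be replaced by functions of constant width, which produces a test.

Put $\delta_1=2^{-n/2}$.

**Lemma B.5.** *Let $g=\Gamma(h_1,\dots,h_j)$, where $\Gamma$ is an $n^s$-gate and each $h_i$ is monotone of width $k$. Then $\Pr[g(X)>g^{k,\delta_1}(X)]<n^{-k}$.*

*Proof.* Suppose otherwise. Lemma B.2 gives a set $T$ with $|T|\le k$ and an event $E'$ with

$$\Pr[E']\ge n^{-k}(2n/N)^{|T|}\ge N^{-k}.$$

Let $X'$ be $X\setminus T$ conditioned on $E'$. It is $(2n/N,r)$-spread. With $\theta=Q_{\delta_1}g(T)$, we always have $g(T\cup X')>\theta$.

Define

$$h'_i(Z)=h_i(T\cup Z),\qquad H_i=(h'_i)^{[b]},\qquad A=\mathbf 1[\Gamma(H_1,\dots,H_j)>\theta].$$

Then $A$ is a test. None of $h'_i$, $H_i$, $A$ and $A^{[r]}$ depends on which elements of $T$ belong to its argument.

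Each $h'_i$ has width $k$, and $b+k\le r$. By Lemma B.3 and a union bound, with probability at least $1-n^{s-b}=1-1/n$ we have $H_i(X')\ge h'_i(X')$ for all $i$. In that case $A(X')=1$. By (3),

$$\Pr[A(X')>A^{[r]}(X')]=\Pr[A(X)>A^{[r]}(X)\mid E']\le6n^{-r}N^k=6n^{-k}.$$

Hence $\Pr[A^{[r]}(X')=1]\ge1/2\ge n^5(2n/N)$. Lemma B.1 now gives $\Pr[A^{[r]}(Y)=1]\ge1-2^{-n}$.

Apply (2) to $A$ and to each $h'_i$. Outside an event of probability

$$\big(1+(|U|+1)^r+n^s(|U|+1)^b\big)2^{-n}\le\delta_1,$$

we have $A(Y)=1$ and $H_i(Y)\le h'_i(Y)$ for all $i$. By monotonicity of $\Gamma$, these imply $g(T\cup Y)>\theta$. This contradicts the definition of $\theta$. ∎

### B.4 Approximating the Circuit

Let $G$ have at most $2^k$ gates. Keep its inputs, which have width 1, and process the gates in topological order. At each gate, let $g$ be the gate applied to the approximators of its inputs, and take $g^{k,\delta_1}$ as its approximator. Let $\widetilde G$ be the approximator of the output.

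Since all gates are monotone, Lemma B.5, inequality (2) and a union bound over the gates give

$$\Pr[G(X)>\widetilde G(X)]\le(2/n)^k,\qquad \Pr[\widetilde G(Y)>G(Y)]\le2^k(|U|+1)^k\delta_1=2^{-\Omega(n)}.$$

If $\Pr[G(X)\ge0]\le n^{-a}$, part 2 is immediate. Otherwise,

$$\Pr[\widetilde G(X)\ge0]\ge n^{-a}/2\ge n^5(2/N).$$

Lemma B.1 applies to $\widetilde G$, so $\Pr[G(Y)\ge0]\ge1-2^{-\Omega(n)}\ge1-n^{-a}$. Part 2 follows in this case too. ∎

## C. Proof of Theorem 3

Put $\nu=\alpha(\alpha+8)$ and $n=\lfloor d^{1/\nu}\rfloor$. Apply Theorem 4 with $a=\alpha$ and $s=\kappa\nu+1$. Then $|U|^\alpha=n^\nu\le d$ and $d^\kappa=o(n^s)$. Index $n^\nu$ of the coordinates by $U^\alpha$. The remaining coordinates are zero in all examples and in all boxes constructed below.

### C.1 The Task

View $U^\alpha$ as the leaves of a tree of depth $\alpha$, in which the children of each internal node are indexed by $U$. A *configuration* assigns a set $Z_v\subseteq U$ to each internal node $v$. The edges from $v$ to the children in $Z_v$ are *marked*.

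The *level* $L(u)$ of a leaf $u$ is the largest $j$ such that the $j$-th edge on its path from the root is marked. It is 0 if no edge on the path is marked. A node is *planted* if all edges on its path from the root are marked. In particular, the root is planted.

For $0\le j\le\alpha$, define a law $\mathcal P_j$ by sampling from the root downward. Planted nodes of depth less than $j$ receive independent copies of $X$. All other internal nodes receive independent copies of $Y$.

- A negative example is $x=(L(u))_u$ under $\mathcal P_0$, conditioned on $\psi(Z_v)=0$ for all $v$. The excluded event has probability at most $d\,2^{-n^{\gamma_0}}$.
- A positive example is $x=(L(u)+\tfrac12)_u$ under $\mathcal P_\alpha$.

### C.2 The Jointly Robust Network

Let $\Psi$ be the monotone function on sets of leaves obtained by placing $\psi$ at every internal node. It has Boolean circuits of size $d^{O(1)}$.

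For a positive example, $\Psi$ accepts the set of planted leaves, all of which have level $\alpha$. For a negative example, $\Psi$ rejects $\{u:L(u)\ge1\}$. Indeed, by induction from the leaves, every node with no marked edge above it evaluates to 0: its accepting children lie in $Z_v$, and $\psi(Z_v)=0$.

After a perturbation of radius $\alpha/2$, the level-0 coordinates of a negative example are at most $\alpha/2$. The level-$\alpha$ coordinates of a positive example are at least $(\alpha+1)/2$. So thresholding anywhere between these values and applying $\Psi$ recovers the label.

To implement this continuously, choose $2d+1$ disjoint intervals between the two values. For each interval, apply to all coordinates the ramp that rises from 0 to 1 across it. Then run a ReLU simulation of $\Psi$ and clip its output to $[0,1]$. Each coordinate lies in at most one interval, so at least $d+1$ runs have Boolean inputs and are correct. The sum of the outputs minus $d+\frac12$ therefore has the correct sign.

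It remains to make the layers small. Perform the runs in sequence, carrying along the input and the running sum. Store the $t$ wire values of the Boolean circuit in one number $\zeta=\sum_{i\le t}b_i2^{-i}$. Its leading bit is

$$\operatorname{ReLU}\big(2^t(\zeta-\tfrac12)+1\big)-\operatorname{ReLU}\big(2^t(\zeta-\tfrac12)\big).$$

Repeatedly doubling a copy of $\zeta$ and subtracting the leading bit reads any wire. Adding $b_i2^{-i}$ writes a new one. Each Boolean gate thus takes $O(t)$ layers and constant extra width. This proves part 1. The simulation uses polynomially many bits of precision, while the lower bound below allows unlimited precision.

### C.3 From Chains to Circuits

Fix a chain $F$ as in part 2. Given an input box $B$, propagate it by taking the smallest box containing the image after each module. Let $V(B)$ be the upper endpoint of the final interval. Three properties are immediate:

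- $V$ is nondecreasing under inclusion.
- $V(B)\ge F(x)$ for all $x\in B$.
- If $(x,-1)$ has a box certificate, then $V(x+[-\epsilon,\epsilon]^d)<0$.

Suppose that $B(Z)$ is a family of boxes, increasing in $Z\subseteq U$, in which each interval depends on at most one indicator $\mathbf 1[u\in Z]$. We claim that $Z\mapsto V(B(Z))$ has an $n^s$-circuit with at most $2d^\kappa M$ gates.

Encode a box by the vector $\xi$ of its upper endpoints and negated lower endpoints. Each entry of the code after a module is a nondecreasing function of the code before it. To define this function for all real $\xi$, first replace $\xi$ by its coordinatewise maximum with the code obtained at $Z=\varnothing$. This leaves every code that actually occurs unchanged.

The entry exceeds $\theta$ exactly when some point of the box, with consistent unit values, has the corresponding signed output above $\theta$. This is an existential formula with $O(d^\kappa)\le n^s$ symbols, which proves the claim.

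For small enough $\gamma$, we have $2d^\kappa M\le2^{n^{\gamma_0}}$. Theorem 4 then gives

$$\Pr[V(B(X))\ge0]\le\Pr[V(B(Y))\ge0]+n^{-\alpha}.\tag{4}$$

### C.4 Crossing the Gap One Level at a Time

For a configuration and $0\le j\le\alpha$, define a box $C_j$ whose interval at leaf $u$ is

$$\begin{cases}\{L(u)+\tfrac12\},&L(u)<j,\\[2pt] [L(u)-\tfrac12,\ L(u)+\tfrac12],&L(u)\ge j.\end{cases}$$

Then $C_0\supseteq C_1\supseteq\cdots\supseteq C_\alpha$, and $C_\alpha$ contains the point $(L(u)+\frac12)_u$.

Fix $j\ge1$. Condition on the sets at depths less than $j-1$. They determine the $n^{j-1}$ planted nodes at depth $j-1$. We pass from $\mathcal P_{j-1}$ to $\mathcal P_j$ by replacing $Y$ with $X$ at these nodes, one at a time. All deeper sets are independent copies of $Y$ under both laws.

Consider the replacement at a node $v$, and fix all other sets. A leaf's level is unaffected if the leaf is not below $v$, or if its path has a marked edge after the $j$-th. Every other leaf $u=(u_1,\dots,u_\alpha)$ has level $j$ when $u_j\in Z_v$. Otherwise it has level $j-1$, because $v$ is planted. Its interval in $C_j$ is accordingly

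$$[j-\tfrac12,\ j+\tfrac12]\ \text{ if }u_j\in Z_v,\qquad \{j-\tfrac12\}\ \text{ otherwise}.$$

So $C_j$ is increasing in $Z_v$, and (4) applies. Summing over the planted nodes and using $C_j\subseteq C_{j-1}$,

$$\Pr_{\mathcal P_j}[V(C_j)\ge0]\le\Pr_{\mathcal P_{j-1}}[V(C_{j-1})\ge0]+n^{j-1-\alpha}.$$

Finally, sum over $j$ and account for the conditioning in the negative class:

$$\begin{aligned}\Pr[F(x)>0\mid y=+1]&\le\Pr_{\mathcal P_\alpha}[V(C_\alpha)\ge0]\\&\le\Pr_{\mathcal P_0}[V(C_0)\ge0]+2/n\\&\le\Pr[\text{no box certificate}\mid y=-1]+d\,2^{-n^{\gamma_0}}+2/n.\end{aligned}$$

For small enough $\gamma>0$, the last two terms sum to at most $d^{-\gamma}$. This proves part 2. ∎
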